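\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{Can you update your trees faster than you can broadcast?\\
(Unconditional lower bounds for dynamic cluster computing)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a cluster of $k$ machines maintains the minimum spanning forest of an $n$-vertex graph under a stream of edge updates. Gilbert and Li showed how to absorb $\Theta(k)$ updates in $O(1)$ rounds of the $k$-machine model. They asked whether a weaker output requirement permits $\Theta(k^2)$, which is as much as the network can carry.

We prove that the answer is no for every algorithm that keeps track of the centroid of each tree, as their Euler tour structure does at no extra cost. For $\log^{1/6}n\le k\le n^{1/2-\epsilon}$, a batch of $k^2$ updates needs $\Omega(\log^{1/6}n)$ rounds in the worst case. For every fixed $k$ above a constant, the largest batch that can be handled in $r$ rounds on graphs of all sizes is $\Theta(rk)$. These bounds are unconditional. They apply to algorithms with error probability at most $1/n$, and they allow unlimited memory, free initialization, arbitrary coding, and output at any machine. The question remains open for algorithms that report only the edges of the forest.
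\end{abstract}

\section{Introduction}

There are two natural speeds at which a cluster might follow a changing graph. In the $k$-machine model~\cite{KNPR}, every pair of machines exchanges one word per round. One machine can therefore hear about $k$ updates per round, while the cluster as a whole can move about $k^2$.

At the first speed, every update can be broadcast. Gilbert and Li~\cite{GL} showed that a minimum spanning tree (MST) can be maintained at this speed, with the tree stored as a distributed Euler tour. They also proved that $k^{1+\epsilon}$ updates cannot be handled in $O(1)$ rounds. That proof depends on the rule that both endpoints of an edge must learn its status, which overloads the host of a high-degree vertex.

For static graphs, dropping this rule gives nearly the second speed: the cost of an MST falls from about $n/k$ rounds to about $n/k^2$~\cite{PRS}. Gilbert and Li asked whether it likewise gives $k^2$ updates in $O(1)$ rounds. A negative answer looks hard to prove, because no machine is forced to learn very much. If each machine has $k$ words of input and output, we are in the setting of the congested clique, where superconstant lower bounds for explicit problems run into open questions about circuits~\cite{DKO}.

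In this paper we prove such a lower bound by using the history of the stream. We ask the cluster to keep track of the \emph{centroids} of the trees in the forest. An update changes only $O(1)$ centroids, any machine may report any of them, and the data structure of Gilbert and Li already provides them. Our main result, Theorem~\ref{thm:main}, concerns algorithms with error probability at most $1/n$ and batches of at most $n^{1-\epsilon}$ updates. It says that there is a constant $C$ such that if $k\ge C$ machines accept $\rho\ge Ck$ updates per round, and answer each batch within $r$ rounds, then
\[
 (r+1)\cdot\lceil k^2/\rho\rceil=\Omega(\log^{1/3}n).
\]
For a fixed cluster, then, the delay is bounded at the broadcast speed and grows with $n$ once that speed is exceeded by a large enough constant factor. When $\log^{1/6}n\le k\le n^{1/2-\epsilon}$, batches of $k^2$ updates need $\Omega(\log^{1/6}n)$ rounds each. The same bounds hold for algorithms that can name the $i$th vertex on a path of the MST. We do not prove them for algorithms that know only which edges belong to the MST, so that case of the question is not settled here.

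The proof starts from a simple observation. Above the broadcast speed, a suitably small group of machines hears only a small fraction of the information in the stream. We divide the stream into epochs and assign one epoch to each pair of a group and a round. The cluster then becomes a one-way number-on-forehead protocol in which each player is missing one epoch. The difficulty is that the epoch is not entirely missing. The player holds a sketch of it, of size a constant fraction of its entropy, and also sees later traffic that depends on it. Most of the paper is devoted to a lower bound for this game.

\section{Background and Related Work}

The $k$-machine model is due to Klauck et al.~\cite{KNPR}. The standard lower bounds in it show that many bits must cross a cut or reach one machine~\cite{KNPR,PRS,PRS2,GL}. Drucker, Kuhn and Oshman~\cite{DKO} showed that even slowly growing lower bounds for the congested clique would yield new circuit lower bounds. Roughgarden, Vassilvitskii and Wang~\cite{RVW} found a related barrier for the Massively Parallel Computation (MPC) model. We know of no earlier unconditional superconstant lower bound for an explicit dynamic problem in the $k$-machine model with free initialization, when the input and output of a batch can be spread at $O(k)$ words per machine.

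Dynamic algorithms for clusters were studied by Italiano et al.~\cite{ILMP} and Dhulipala et al.~\cite{DDKPSS}. Independently of~\cite{GL}, Nowicki and Onak~\cite{NO} maintained an exact MST in constant MPC rounds when a batch fits on one machine. They observed that polynomially larger batches require logarithmically many rounds under the one-cycle versus two-cycles conjecture. We use no conjecture, and our bound survives even if any function of a single batch can be computed in one round. In other models these problems have polylogarithmic cost. This holds for centroids in dynamic forests~\cite{AHLT}, for sequential MST updates in the worst case with high probability~\cite{MPY}, and for parallel MST updates in expected amortized work~\cite{TDS}.

Several of our ideas come from cell-probe lower bounds. Epochs of geometrically decreasing length are the chronogram of Fredman and Saks~\cite{FS}. P\u{a}tra\c{s}cu and Demaine~\cite{PD} used random permutations as hard updates. P\u{a}tra\c{s}cu and Thorup~\cite{PT} ran many alternative batches of queries from one state. Cell-probe bounds, including those for restricted adaptivity~\cite{BL,KW}, do not themselves apply here, since a single message can depend on the whole memory of its sender.

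Number-on-forehead games with advice were proposed for dynamic problems by P\u{a}tra\c{s}cu~\cite{Pat}; see~\cite{KW,Ko} for progress on them. The argument closest to ours is the lower bound of Viola and Wigderson~\cite{VW} for one-way pointer jumping. From it we take the idea of fixing a player's message and trying many values of that player's hidden input. Their players have no sketches and no later traffic. To handle these, we refine each sketch in the spirit of presampling~\cite{Unr}, using an entropy minimization like that of Tao~\cite{Tao}.

\section{Models and Problems}

We now fix the model and the problem. Logarithms are to base 2, and $[x]=\{0,\dots,x-1\}$.

\subsection*{$k$-Machine Model}

\noindent\textbf{Graph distribution:} Each of the $n$ vertices is independently given a uniformly random host among the $k$ machines. An edge addition or deletion is announced to the hosts of its endpoints. Weights have $O(\log n)$ bits.

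\smallskip\noindent\textbf{Communication:} In each round, each machine sends a $w$-bit string to each other machine. Here $\log n\le w\le\beta\log n$ for a constant $\beta$, and one of the strings stands for silence.

Our proof also covers a stronger network. In each round, every machine may hand $kw$ bits to a \textbf{switch}, which also sees the updates arriving in that round and returns $kw$ arbitrarily computed bits to every machine. The switch has no memory between rounds.

\smallskip\noindent\textbf{Space and initialization:} Memory and local computation are unlimited. Every machine may know the initial graph, the hosts of all vertices, and a shared random string.

\smallskip\noindent\textbf{The stream:} A batch of at most $b$ updates arrives once every $a\ge1$ rounds. The \textbf{rate} is $\rho=b/a$. An algorithm has \textbf{latency} $r$ if, for every fixed input and every batch in it, the output for that batch is correct and ready $r$ rounds after its arrival, with probability at least $1-1/n$. Handling batches of size $b$ in $r$ rounds each, as in~\cite{GL}, is the case $a=r$.

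\subsection*{Centroids and Path Queries}

A \textbf{centroid} of a tree is a vertex whose removal leaves no component with more than half of the tree's vertices. In the \textbf{centroid problem}, each machine marks a set of vertices after each batch. The union of these sets must be exactly the set of centroids of the trees of the minimum spanning forest. No other output is required.

The algorithm of~\cite{GL} solves this problem without further communication. It stores with each tree edge the length of its Euler tour, the times $e_{in}<e_{out}$ at which the tour crosses it, and the direction of crossing. The side away from the root has $(e_{out}-e_{in}+1)/2$ vertices. So the host of a vertex knows the sizes of all its branches.

In the \textbf{path query problem}, a batch may also contain queries $(u,v,i)$, asking for the $i$th vertex on the tree path from $u$ to $v$. Queries are given to every machine for free. Each must be answered by some machine, and no machine may answer incorrectly.

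\section{Preliminaries}

This section records the upper bound against which we compare, and the information-theoretic tool that we need.

\subsection*{Broadcasting}

The rerouting lemma of~\cite{GL} states that $B$ broadcasts of $O(\log n)$ bits, with no dependencies among them, can be completed deterministically in $O(B/k+1)$ rounds. With unlimited memory, every machine can therefore keep the entire graph. This solves both problems in $O(\lceil b/k\rceil)$ rounds per batch.

\subsection*{Stable sketches}

We write $H$ for entropy and $I$ for mutual information. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, where $\mathrm{TV}$ is total variation distance and $\mathrm{KL}$ is relative entropy.

A sketch of a permutation may say little about any one entry, and yet reveal many entries once a few more bits are supplied. The next lemma removes this possibility by enlarging the sketch.

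\begin{lemma}\label{lem:stable}
Let $N\ge2^{160}$, let $\pi$ be a uniformly random permutation of $[N]$, and let $V$ be a function of $\pi$ with $H(V)\le(N\log N)/64$. There is a finitely valued random variable $\sigma$, jointly distributed with $\pi$ and determining $V$, with the following properties. Write $P(y,z)=\Pr[\pi(y)=z\mid\sigma]$.
\begin{enumerate}
\item[(a)] The expected number of $y$ with $P(y,\pi(y))>N^{-1/2}$ is at most $N/8$.
\item[(b)] Every finitely valued $K$, jointly distributed with $(\pi,\sigma)$ in any way, satisfies
\[ \sum_{y}I(\pi(y);K\mid\sigma)\le2H(K)+1. \]
\end{enumerate}
\end{lemma}

The short proof is in Appendix~\ref{app}.

\section{Shuffled Lists: One History at a Time}

Before returning to the cluster, we study a game about a list that is shuffled $L$ times, first in small blocks and then in larger and larger ones. This section defines the game and examines a single play of it. Together with the next section, it proves the following.

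\begin{theorem}\label{thm:game}
Let $L\ge20$ and $R=2^{10L^2}$. Let $N\ge R^{2L}$ be an integer and let $q$ divide $N$. Every deterministic protocol for the shuffled list game with parameters $L,N,q$ errs with probability at least $2^{-L-2}$.
\end{theorem}

\subsection{The game}

Put $N_j=NR^{j-1}$ for $1\le j\le L+1$, and put $\nu=N_{L+1}$. We call the elements of $[\nu]$ \textbf{positions}. Cut them into $N_j$ equal intervals, the \textbf{$j$-blocks}, indexed by $[N_j]$. For $i\ge j$, we also write $(y,d)$ for the $d$th $i$-block inside the $j$-block $y$. Separately, cut the positions into $q$ equal intervals, the \textbf{lanes}. For a permutation $\pi_j$ of $[N_j]$, let $\hat\pi_j$ be the permutation of positions that translates each $j$-block $y$ onto the $j$-block $\pi_j(y)$.

The input consists of uniformly random permutations $\tau$ of $[\nu]$ and $\pi_j$ of $[N_j]$ for $1\le j\le L$, and a \textbf{query} $x$ with one uniformly random position from each lane. All these choices are independent. We think of them as arriving in the order $\tau,\pi_L,\dots,\pi_1,x$.

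A position $p$ follows the route $p_1=p$ and $p_{j+1}=\hat\pi_j(p_j)$. Its \textbf{step at level $j$} is the pair $(y,\pi_j(y))$, where $y$ is the $j$-block containing $p_j$. The correct output is the set $\{\tau(p_{L+1}):p\in x\}$.

A \textbf{protocol} specifies the following strings for $1\le j\le L$. Each is padded to a fixed length.
\begin{enumerate}
\item A \textbf{sketch} $V_j$ of at most $(N_j\log N_j)/64$ bits. It is a function of $\tau,\pi_L,\dots,\pi_j$.
\item A \textbf{trace} $T_j$ of at most $2^LN_j$ bits. It is a function of $\tau,\pi_L,\dots,\pi_j$, and it includes a description of $\pi_j$.
\item A \textbf{message} $M_j$ of at most $2^Lq$ bits. Player $j$ computes it from
\begin{equation}\label{eq:view}
 \tau,\pi_L,\dots,\pi_{j+1},\qquad V_j,\qquad T_{j-1},\dots,T_1,\qquad x,\qquad M_1,\dots,M_{j-1}.
\end{equation}
\end{enumerate}
The output is a set of at most $q$ elements, determined by $x$ and $M_1,\dots,M_L$. From now on, fix a protocol.

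\subsection{Histories}

For each $j$ and each value of $(\tau,\pi_L,\dots,\pi_{j+1})$, apply Lemma~\ref{lem:stable} to $\pi_j$ and $V_j$. Define
\[ X_{L+1}=\tau,\qquad X_j=(X_{j+1},\pi_j,\sigma_j), \]
where, given $X_{j+1}$, the pair $(\pi_j,\sigma_j)$ has the distribution supplied by the lemma. We call $X_1$ a \textbf{history}. Its permutations have the input distribution of the game. Let
\[ P_j(y,z)=\Pr[\pi_j(y)=z\mid X_{j+1},\sigma_j]. \]
This matrix is doubly stochastic. A pair $(y,z)$ is \textbf{light} at level $j$ if $P_j(y,z)\le N_j^{-1/2}$, and \textbf{heavy} otherwise.

\subsection{Routes with only light steps}

A constant fraction of the steps at each level may be heavy, so a union bound over the levels is useless. Instead we use the fact that each shuffle mixes the blocks more finely than the following one can separate them.

\begin{lemma}\label{lem:light}
The expected fraction of positions whose $L$ steps are all light is at least $2^{-L}$.
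\end{lemma}

\begin{proof}
Let $G_j$ be the set of values of $p_j$ for which the steps at levels $j,\dots,L$ are all light. It is determined by $X_j$, and $G_{L+1}=[\nu]$. Put $\gamma_j=\E|G_j|/\nu$. We show by downward induction that $\gamma_j\ge\gamma_{j+1}/2$.

Let $Z_j=\{\pi_j(y):(y,\pi_j(y))\text{ is heavy}\}$. By Lemma~\ref{lem:stable}(a), $\E[|Z_j|\mid X_{j+1}]\le N_j/8$. The set $\hat\pi_j(G_j)$ is obtained from $G_{j+1}$ by removing the $j$-blocks in $Z_j$. In particular, $\gamma_L\ge7/8$.

Now let $j<L$. Then $G_{j+1}\subseteq G'$, where $G'=\hat\pi_{j+1}^{-1}(G_{j+2})$. Let $\Gamma=|G_{j+2}|/\nu$, and let $u_z$ be the density of $G'$ in the $j$-block $z$. Given $X_{j+2}$, the permutation $\pi_{j+1}$ is uniform. Hence $u_z$ is the average of $R$ samples, taken without replacement, from numbers in $[0,1]$ with mean $\Gamma$. It follows that $\E|u_z-\Gamma|\le R^{-1/2}$, and so
\[
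 \gamma_{j+1}-\gamma_j
 \le\E\Big[\frac1{N_j}\sum_{z\in Z_j}u_z\Big]
 \le\E\Big[\Gamma\frac{|Z_j|}{N_j}\Big]+R^{-1/2}
 \le\frac{\gamma_{j+2}}8+R^{-1/2}.
\]
The last step uses that $X_{j+1}$ determines $\Gamma$. By induction, $\gamma_{j+2}\le2\gamma_{j+1}$ and $\gamma_{j+1}\ge2^{-L}\ge4R^{-1/2}$. So the right side is at most $\gamma_{j+1}/2$.
\end{proof}

\section{Shuffled Lists: Many Histories at Once}

We now complete the proof of Theorem~\ref{thm:game}. The plan is to build a large family of histories that share almost all of their messages. One short string will then determine the outputs in the whole family. On the other hand, the routes in the family will end at so many different positions that no short string can describe $\tau$ on them.

Put $D=2^{9L}$, $t=R/D$ and $U=ND^L$. Let $Q$ be a list of $U/q$ independent queries. It contains $U$ independent positions, and the average of their distributions is uniform on $[\nu]$. The protocol is run separately on each query of $Q$.

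\subsection{The tree of histories}

We define random experiments $\cE_1,\dots,\cE_{L+1}$. An outcome of $\cE_j$ is a triple $(Q,X_j,F_j)$. Here $F_j$ is a complete $t$-ary tree of depth $j-1$, in which each node at depth $i\ge1$ carries a pair $(\pi_{j-i},\sigma_{j-i})$. A leaf is named by the sequence $(s_{j-1},\dots,s_1)$ of children leading to it. The pairs on its path extend $X_j$ to a history. We maintain three invariants.
\begin{enumerate}
\item[(I1)] The history at each fixed leaf has the distribution of $X_1$ and is independent of $Q$.
\item[(I2)] For $\ell<j$, the trace $T_\ell$ is the same at any two leaves that agree in $s_\ell$.
\item[(I3)] For $\ell<j$ and each query of $Q$, the message $M_\ell$ is the same at any two leaves that agree in $s_{\ell-1},\dots,s_1$.
\end{enumerate}
The \textbf{record} $K_j$ lists these values. For each $\ell<j$, it holds $t$ traces, and $t^{\ell-1}$ messages for each query of $Q$.

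In $\cE_1$, we draw $Q$ and $X_1$ independently. The tree is a single node and the record is empty. Given $\cE_j$ with $j\le L$, put
\[ \cC_j=(Q,X_{j+1},\sigma_j,K_j). \]
The experiment $\cE_{j+1}$ is as follows.
\begin{enumerate}
\item Draw $\cC_j$ from its distribution in $\cE_j$.
\item Draw $t$ independent copies $(\pi_j^s,F_j^s)$ from the conditional distribution of $(\pi_j,F_j)$ given $\cC_j$ in $\cE_j$.
\item Form $F_{j+1}$ by giving the $s$th child of its root the pair $(\pi_j^s,\sigma_j)$ and the subtree $F_j^s$.
\end{enumerate}
For each fixed $s$, the triple $(Q,(X_{j+1},\pi_j^s,\sigma_j),F_j^s)$ is distributed as an outcome of $\cE_j$. By induction, each fixed subtree of depth $j-1$ in any later experiment, taken with $Q$ and the partial history above it, also has this distribution.

\begin{lemma}\label{lem:record}
The invariants hold in every $\cE_j$, and $K_j$ has at most $2^{-7L}N_j$ bits.
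\end{lemma}

\begin{proof}
Suppose the invariants hold in $\cE_j$, and consider $\cE_{j+1}$. Invariant (I1) follows from the preceding observation. All $t$ subtrees have the same record $K_j$, which gives (I2) and (I3) for $\ell<j$. The trace $T_j$ is determined by $X_{j+1}$ and $\pi_j^{s_j}$, which gives (I2) for $\ell=j$.

For (I3) with $\ell=j$, look at what player $j$ knows in~\eqref{eq:view}. The earlier permutations are part of $X_{j+1}$, and $V_j$ is determined by $(X_{j+1},\sigma_j)$. The traces and earlier messages are read from $K_j$ using $s_{j-1},\dots,s_1$. None of this depends on $s_j$, so neither does $M_j$.

For $j\ge2$, the traces in $K_j$ have total length
\[ t\,2^L\sum_{\ell<j}N_\ell\le2^{L+1}\,tN_j/R=2^{1-8L}N_j. \]
Since $N_j\ge Nt^{j-1}$, the messages have total length
\[ 2^LU\sum_{\ell<j}t^{\ell-1}\le2^{L+1}D^LNt^{j-2}\le2^{L+1}D^LN_j/t=2^{1+10L-L^2}N_j. \]
For $L\ge20$, the sum of these two bounds is at most $2^{-7L}N_j$.
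\end{proof}

\subsection{Live tokens stay spread out}

A \textbf{token} of $\cE_j$ is a leaf together with one of the $U$ entries of $Q$. Its \textbf{location} is the position $p_j$ on the route of that entry in the history of that leaf. Since traces include permutations, $Q$ and $K_j$ determine all locations. The number of tokens is $W_j=Ut^{j-1}$, and
\begin{equation}\label{eq:tokens}
 W_j=D^{L+1-j}N_j\ge N_j,\qquad W_{L+1}=\nu.
\end{equation}

For $j\le L$, let $\widetilde P_j(y,z)=\Pr[\pi_j(y)=z\mid\cC_j]$, computed in $\cE_j$. A pair $(y,z)$ is \textbf{exposed} at level $j$ if $\widetilde P_j(y,z)>2P_j(y,z)$. All tokens of $\cE_1$ are \textbf{live}. A token of $\cE_{j+1}$ is live if it is live in its subtree $F_j^s$, and its step at level $j$ is light and not exposed.

For $j\le i\le L+1$, define a vector $\mu_j^i$ indexed by the $i$-blocks. Its entry at a block is the number of live tokens of $\cE_j$ located in that block, divided by $W_j$. All norms below are Euclidean.

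\begin{lemma}\label{lem:spread}
For $1\le j\le i\le L+1$, we have $\E\|\mu_j^i\|^2\le16/N_i+1/W_j$.
\end{lemma}

\begin{proof}
We repeatedly use that the average $\bar v$ of $m$ independent random vectors $v_1,\dots,v_m$ satisfies
\begin{equation}\label{eq:var}
 \E\|\bar v\|^2\le\|\E\bar v\|^2+\frac1{m^2}\sum_e\E\|v_e\|^2.
\end{equation}
For $j=1$, this gives $\E\|\mu_1^i\|^2\le1/N_i+1/U$.

Now let $i\ge j+1$. Write $\mu_{j+1}^i=\frac1t\sum_s\phi^s$, where $\phi^s$ counts the live tokens coming from the $s$th subtree, divided by $W_j$. Given $\cC_j$, the vectors $\phi^s$ are independent copies of one vector $\phi$. This vector arises from $\mu_j^i$ by discarding some tokens and permuting the $i$-blocks, so $\|\phi\|\le\|\mu_j^i\|$. By~\eqref{eq:var}, applied conditionally on $\cC_j$,
\begin{equation}\label{eq:rec}
 \E\|\mu_{j+1}^i\|^2\le\E\big\|\E[\phi\mid\cC_j]\big\|^2+\frac1t\,\E\|\mu_j^i\|^2.
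\end{equation}

We bound the first term inside $\cE_j$. Let $P_j^\circ$ be $P_j$ with its heavy entries replaced by zero. To a token $\omega$ located in the $i$-block $(y,d)$, associate the vector $v_\omega$ that has entry $P_j^\circ(y,z)$ at $(z,d)$ for every $z$, and zero elsewhere. The locations are determined by $\cC_j$, and a token contributes to $\phi$ only through a light step that is not exposed. So, in every coordinate,
\[ 0\le\E[\phi\mid\cC_j]\le\frac2{W_j}\sum_\omega v_\omega. \]

Consider the average $\bar v$ of the $U$ vectors $v_\omega$ at one leaf, and condition on the history of that leaf. This fixes $P_j^\circ$ and the bijection $p_1\mapsto p_j$. By (I1), the $U$ locations are independent, and the average of their distributions is uniform. The mean of $\bar v$ at $(z,d)$ is therefore $\frac1{N_i}\sum_yP_j^\circ(y,z)\le1/N_i$. Also $\|v_\omega\|^2\le N_j^{-1/2}\le R^{-L}$. Since $U\ge N$, inequality~\eqref{eq:var} gives
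\[ \E\|\bar v\|^2\le\frac1{N_i}+\frac1{NR^L}\le\frac2{N_i}. \]
By convexity, the same bound holds for the average over all leaves, however the leaves are correlated. Thus the first term in~\eqref{eq:rec} is at most $8/N_i$. As $t\ge2$, the induction goes through.
\end{proof}

By~\eqref{eq:tokens}, the lemma gives $\E\|\mu_j^j\|^2\le17/N_j$. Let $B$ be any set of $j$-blocks, which may depend on the entire outcome of $\cE_j$, and let $\mu_j^j(B)$ be the sum of the entries in $B$. Two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
 \E\,\mu_j^j(B)\le\E\big[\sqrt{|B|}\,\|\mu_j^j\|\big]\le\sqrt{17\,\E|B|/N_j}.
\end{equation}

\subsection{Enough tokens stay live}

The record is short, so it exposes few steps. By~\eqref{eq:cs}, it cannot arrange for these to be the steps that the live tokens use.

\begin{lemma}\label{lem:live}
The expected fraction of live tokens in $\cE_{L+1}$ is at least $2^{-L-1}$.
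\end{lemma}

\begin{proof}
In $\cE_j$, let $B_j$ be the set of $y$ for which $(y,\pi_j(y))$ is exposed. By (I1), given $(Q,X_{j+1})$, the pair $(\pi_j,\sigma_j)$ has the distribution from Lemma~\ref{lem:stable}. Part (b) of that lemma and Lemma~\ref{lem:record} give
\[
 \sum_y\E\,\mathrm{KL}\big(\widetilde P_j(y,\cdot)\,\big\|\,P_j(y,\cdot)\big)
 =\sum_yI(\pi_j(y);K_j\mid Q,X_{j+1},\sigma_j)\le2^{2-7L}N_j.
\]
An exposed pair satisfies $\widetilde P_j(y,z)\le2(\widetilde P_j(y,z)-P_j(y,z))$. Hence $\Pr[y\in B_j\mid\cC_j]$ is at most twice the total variation distance between these two rows. By Pinsker's and Jensen's inequalities,
\[ \E|B_j|/N_j\le\sqrt{2\cdot2^{2-7L}}\le2^{-3L}. \]
By~\eqref{eq:cs}, the expected fraction of tokens that are live in $\cE_j$ and take an exposed step at level $j$ is at most $\sqrt{17\cdot2^{-3L}}$.

Now take a token of $\cE_{L+1}$ whose steps are all light. Either it is live, or for some $j$ it is live in its subtree of depth $j-1$ and takes an exposed step at level $j$. Each such subtree is distributed as in $\cE_j$. By (I1) and Lemma~\ref{lem:light}, the expected fraction of live tokens is therefore at least
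\[ 2^{-L}-L\sqrt{17\cdot2^{-3L}}\ge2^{-L-1}. \qedhere \]
\end{proof}

\subsection{The record knows too much}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Suppose the protocol errs with probability less than $2^{-L-2}$, and run $\cE_{L+1}$. Each token belongs to one execution of the protocol, given by its leaf and its query. Let $S$ consist of all pairs $(p,v)$ such that some token is located at $p$ and $v$ is in the output of its execution. The set $S$ is determined by $(Q,K_{L+1})$, and $|S|\le q\nu$ by~\eqref{eq:tokens}. Put
\[ Y=\{p:(p,\tau(p))\in S\}. \]

By (I1), each execution is on a correctly distributed input. By Lemma~\ref{lem:live}, the expected fraction of tokens that are live and belong to a correct execution is then at least $2^{-L-2}$. All these tokens are located in $Y$. The $(L+1)$-blocks are single positions, so~\eqref{eq:cs} gives
\begin{equation}\label{eq:large}
 \E|Y|\ge2^{-2L-4}\nu/17>2^{-2L-9}\nu.
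\end{equation}

For the opposite bound, let $m=2^{-3L}\nu$. This is an integer with $\max\{11q,6L\}\le m\le\nu/2$. Fix any set of at most $q\nu$ pairs. The probability that a uniform permutation of $[\nu]$ agrees with at least $m$ of them is at most
\[
 \binom{q\nu}{m}\frac{(\nu-m)!}{\nu!}\le\frac{(2q)^m}{m!}\le\Big(\frac{2eq}m\Big)^m\le2^{-m}.
\]
Given $Q$, the permutation $\tau$ is uniform, and Lemma~\ref{lem:record} leaves at most $2^{m/2}$ possibilities for $S$. A union bound gives $\Pr[|Y|\ge m]\le2^{-m/2}$. Hence
\[ \E|Y|\le m+\nu2^{-m/2}\le2m=2^{1-3L}\nu, \]
which contradicts~\eqref{eq:large}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2]$ and $\beta\ge1$, and put $C=2^{10}(\beta+16)$. There is a $c>0$ such that the following holds for all sufficiently large $n$. Suppose that $k\ge C$ machines solve the centroid problem with batch size $b\le n^{1-\epsilon}$, rate $\rho\ge Ck$ and latency $r$, with error probability at most $1/n$ per batch. Then
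\[ (r+1)\cdot\lceil k^2/\rho\rceil\ge c\log^{1/3}n. \]
This holds even if the graph is always a disjoint union of paths and every batch is a matching. The same bound holds for the path query problem, even on graphs that are always connected.
\end{theorem}

\subsection{The hard stream}

Choose
\[
 L=\big\lfloor(\epsilon\log n/20)^{1/3}\big\rfloor,\qquad R=2^{10L^2},\qquad q=b,\qquad N=b\Big\lfloor\frac n{5bR^L}\Big\rfloor.
\]
Then $R^L\le n^{\epsilon/2}$ and $\nu\le n/5$. For large $n$, we have $L\ge20$ and $N\ge n/(10R^L)\ge\sqrt n\ge R^{2L}$. So Theorem~\ref{thm:game} applies. Also, $2^L$ eventually exceeds any fixed power of $\log n$.

Let $\lambda=\nu/b$ be the length of a lane. For each lane, the initial graph has a path with $4\lambda$ places, numbered $-\lambda,\dots,3\lambda-1$. Places $0,\dots,\lambda-1$ correspond to the positions of the lane and hold \textbf{movable} vertices. The movable vertices are named by $[\nu]$, and position $p$ initially holds vertex $\tau(p)$. The other places hold fixed vertices whose names do not depend on the input. All remaining vertices are isolated, and all edges have weight 1.

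The stream has epochs $L,L-1,\dots,1$, in this order. In \textbf{epoch $j$}, we first delete the $N_j+b$ edges that leave $j$-blocks. We then add $N_j+b$ edges so that each block $y$ holds the former contents of block $\pi_j(y)$. These two edge sets are matchings on the same set of at most $4N_j$ vertices. Presented from left to right, they take $2(N_j/b+1)$ batches. Counting until the next batch arrives, the epoch lasts at most $4N_j/\rho$ rounds.

After epoch $j$, position $p$ holds vertex $\tau\hat\pi_L\cdots\hat\pi_j(p)$. So after epoch 1, it holds $\tau(p_{L+1})$.

The \textbf{final batch} encodes the query $x$. If $x$ selects place $u\in[\lambda]$ in a lane, we delete the edge between places $\lambda+2u$ and $\lambda+2u+1$ of that lane. Both endpoints are fixed vertices, so this batch is a function of $x$ alone. The left part of the path now runs from $-\lambda$ to $\lambda+2u$, and its unique centroid is at place $u$. The right part has no movable vertex. The movable centroids are thus exactly the correct output of the game.

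\subsection{From machines to players}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h=\lfloor\min\{k,\rho/k\}/C\rfloor\ge1$. Divide the machines into $g=\lceil k/h\rceil\le3C\lceil k^2/\rho\rceil$ groups of at most $h$ machines. It suffices to derive a contradiction from
\[ 3C(r+1)\lceil k^2/\rho\rceil\le L. \]
This assumption gives $(r+1)g\le L$ and $k^2/\rho\le L$.

For $1\le e\le r+1$ and $1\le i\le g$, let player $(e-1)g+i$ represent group $i$. If $e\le r$, this player writes down everything that the group sends in round $e$ after the final batch arrives. If $e=r+1$, it writes down the movable vertices that the group marks, up to $b$ of them. Any remaining players have empty sketches and messages. The output is the union of the reported marks, truncated to $b$ elements.

For now, regard the random string and the vertex partition as public. We define the traces and sketches and check the requirements of the game.

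\smallskip\noindent\textbf{Traces:} Let $T_j$ list $\pi_j$, the updates of epoch $j$, and everything received by any machine during that epoch. An update, with its batch number, takes at most $4\log n$ bits. The length of $T_j$ is at most
\[ O(N_j\log n)+(4N_j/\rho)k^2w=O(LN_j\log n)\le2^LN_j. \]

\smallskip\noindent\textbf{Sketches:} Let $V_j$ list the communication and the updates received during epoch $j$ by the group of player $j$. The communication has at most $(4N_j/\rho)hkw\le(4\beta/C)N_j\log n$ bits.

The epoch touches at most $4N_j$ vertices, each in two updates. For every fixed input, the group hosts these vertices independently, each with probability at most $1/C$. By Hoeffding's inequality, it hosts at most $8N_j/C$ of them, except with probability $\exp(-8N_j/C^2)$. In the exceptional case we substitute a default sketch and count the execution as an error. Otherwise, padding the list of updates with dummy entries, the sketch has at most
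\[ \frac{4\beta+64}{C}\,N_j\log n=\frac{N_j\log n}{256}\le\frac{N_j\log N_j}{64} \]
bits. Both $T_j$ and $V_j$ are functions of $\tau,\pi_L,\dots,\pi_j$.

\smallskip\noindent\textbf{Messages:} A round of communication has at most $k^2w\le L\rho w\le Lbw$ bits, and a list of marks has $O(b\log n)$ bits. Both are at most $2^Lq$.

Player $j$ can compute its message from~\eqref{eq:view}. It simulates the whole cluster through epoch $j+1$, since it knows all the input up to that point. It follows its own group through epoch $j$ using $V_j$, and through the remaining epochs using $T_{j-1},\dots,T_1$. It obtains the final batch from $x$. What the group receives in earlier rounds after that batch is determined by $x$ and the messages of earlier players. This remains true in the presence of a switch.

\smallskip
The resulting protocol errs with probability at most $1/n+L\exp(-8N/C^2)<2^{-L-2}$. By averaging, we can fix the random string and the partition without increasing the error on a random input. This contradicts Theorem~\ref{thm:game}.

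For path queries, replace the final batch by one query per lane, asking for the vertex at the selected place on the path between the lane's two ends. The last players report answers in place of marks. To keep the graph connected, join one unused vertex to all others by permanent edges of weight 2. Every lane is contained in every MST, so the rest of the proof is unchanged.
\end{proof}

The proof needs only that the algorithm fail with probability at most $2^{-L-3}$ on a stream of at most $2n/R$ batches. By a union bound, it therefore also covers Las Vegas algorithms that overrun their $r$ rounds with probability at most $1/n$ in each batch.

\subsection{Rounds per batch}

\begin{corollary}\label{cor:batch}
Fix $\epsilon$ and $\beta$, and let $k\ge C$. Consider algorithms for the centroid problem or the path query problem with error probability at most $1/n$ per batch.
\begin{enumerate}
\item If $\log^{1/6}n\le k\le n^{1/2-\epsilon}$, batches of size $k^2$ require $\Omega(\log^{1/6}n)$ rounds in the worst case.
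\item If $k\le b\le\log^{1/3}n$, the worst-case complexity of a batch of size $b$ is $\Theta(b/k)$ rounds.
\item For fixed $k$ and $r\ge1$, every batch size that can be handled in $r$ rounds for all $n$ is less than $Crk$. Batches of size $rk$ can be handled in $O(r)$ rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that batches of size $b\le n^{1-\epsilon}$ take $r\ge1$ rounds, so that $\rho=b/r$. If $\rho<Ck$, then $r>b/(Ck)$. Otherwise Theorem~\ref{thm:main} gives $2r(1+rk^2/b)\ge c\log^{1/3}n$. In either case,
\[
 r=\Omega\Big(\min\Big\{\frac bk,\ \frac{\sqrt b}{k}\log^{1/6}n,\ \log^{1/3}n\Big\}\Big).
\]
This proves the lower bounds in the first two statements. For the third, fix $b\ge Crk$ and let $n$ grow in Theorem~\ref{thm:main}. The upper bounds follow by broadcasting.
\end{proof}

\section{MPC Model}

The argument does not need individual links to have limited capacity. It needs only a bound on the total traffic of a batch and a smaller bound for each machine. Total traffic is one of the costs studied for dynamic MPC algorithms in~\cite{ILMP,DDKPSS}, and we obtain a trade-off between it and the number of rounds.

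Consider polynomially many machines with unlimited memory and free initialization. They exchange messages consisting of one or more $O(\log n)$-bit words. The updates of a batch are delivered to machines by any rule that depends only on that batch.

\begin{theorem}
Fix $\epsilon\in(0,1/2]$, and let $b\le n^{1-\epsilon}$ and $\kappa\ge1$. Suppose an algorithm solves the centroid problem in $r$ rounds per batch of $b$ updates, with error probability at most $1/n$. Suppose that in every batch, counting both updates and messages, the machines receive at most $\kappa b$ words in total and at most $b/\log n$ words each. Then $(r+1)\kappa=\Omega(\log^{1/3}n)$.
\end{theorem}

\begin{proof}
Use the stream and the players of Section~\ref{sec:lb}. This time, assign each machine independently to one of $g=\lceil C'\kappa\rceil$ uniformly random groups, where $C'$ is a large constant. Suppose that $(r+1)g\le L$. A word, with its sender, receiver and time, is described by $O(\log n)$ bits. So the traces have $O(\kappa N_j\log n)\le2^LN_j$ bits, and the messages have $O(\kappa b\log n)\le2^Lq$ bits.

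Fix the input and the random string. Epoch $j$ has at most $4N_j/b$ batches. During it, each machine receives at most $4N_j/\log n$ words, and a given group receives at most $4N_j/C'$ words in expectation. By a Chernoff bound, the group receives more than $8N_j/C'$ words with probability at most $\exp(-\log n/(3C'))$. Outside this event, its sketch fits in $(N_j\log N_j)/64$ bits if $C'$ is large enough.

The total error is at most $1/n+Ln^{-\Omega(1)}<2^{-L-2}$. Fixing the groups and the random string by averaging, we again contradict Theorem~\ref{thm:game}.
\end{proof}

In particular, constant rounds and $O(b)$ total communication cannot be achieved together if every machine receives at most $b/\log n$ words per batch. We make no claim about MPC algorithms with unrestricted total communication.

\section{Conclusion}

We have shown that broadcasting sets the speed limit for a cluster that must track the centroids of its trees, or answer path queries, with bounded delay and error at most $1/n$. For a fixed, sufficiently large $k$ and unbounded $n$, that limit is $\Theta(k)$ updates per round, wherever the output is placed. Thus the rate of the Euler tour structure of Gilbert and Li is optimal in this regime for a reason unrelated to high-degree vertices. The proof avoids the circuit barrier because no single batch needs to be hard. The difficulty lies in combining many epochs, none of which any machine has seen in full.

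Several questions remain. The first is whether the same bound holds when only the edges of the MST are required. Our last step needs a family of futures with few distinct updates that together read much of the old graph. For the MST edges alone, the old graph can be summarized in space proportional to the number of those updates~\cite{Epp}, so a different idea seems necessary. We also do not know the right power of $\log n$, or whether the bounds extend to constant error probability or to amortized round complexity.

\begin{thebibliography}{99}\small
\bibitem{AHLT} S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. \emph{ACM Transactions on Algorithms}, 2005.
\bibitem{BL} J. Brody and K. G. Larsen. Adapt or die: Polynomial lower bounds for non-adaptive dynamic data structures. arXiv:1208.2846.
\bibitem{DDKPSS} L. Dhulipala, D. Durfee, J. Kulkarni, R. Peng, S. Sawlani, and X. Sun. Parallel batch-dynamic graphs: Algorithms and lower bounds. \emph{SODA}, 2020.
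\bibitem{DKO} A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. \emph{PODC}, 2014.
\bibitem{Epp} D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. \emph{Journal of Algorithms}, 1994.
\bibitem{FS} M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. \emph{STOC}, 1989.
\bibitem{GL} S. Gilbert and L. Li Er Lu. How fast can you update your MST? (Dynamic algorithms for cluster computing). arXiv:2002.06762, 2020.
\bibitem{ILMP} G. F. Italiano, S. Lattanzi, V. S. Mirrokni, and N. Parotsidis. Dynamic algorithms for the massively parallel computation model. \emph{SPAA}, 2019.
\bibitem{KNPR} H. Klauck, D. Nanongkai, G. Pandurangan, and P. Robinson. Distributed computation of large-scale graph problems. \emph{SODA}, 2015.
\bibitem{Ko} Y. K. Ko. An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures. arXiv:2603.25914, 2026.
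\bibitem{KW} Y. K. Ko and O. Weinstein. An adaptive step toward the multiphase conjecture. arXiv:1910.13543, 2019.
\bibitem{MPY} S. Meierhans, M. Probst Gutenberg, and Y.-C. Yeh. Dynamic connectivity, minimum spanning tree, and 2-edge connectivity with polylogarithmic worst-case update time. arXiv:2610.00491, 2026.
\bibitem{NO} K. Nowicki and K. Onak. Dynamic graph algorithms with batch updates in the massively parallel computation model. \emph{SODA}, 2021. arXiv:2002.07800.
\bibitem{PRS} G. Pandurangan, P. Robinson, and M. Scquizzato. Fast distributed algorithms for connectivity and MST in large graphs. arXiv:1503.02353.
\bibitem{PRS2} G. Pandurangan, P. Robinson, and M. Scquizzato. On the distributed complexity of large-scale graph computations. \emph{SPAA}, 2018.
\bibitem{Pat} M. P\u{a}tra\c{s}cu. Towards polynomial lower bounds for dynamic problems. \emph{STOC}, 2010.
\bibitem{PD} M. P\u{a}tra\c{s}cu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM Journal on Computing}, 2006.
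\bibitem{PT} M. P\u{a}tra\c{s}cu and M. Thorup. Don't rush into a union: Take time to find your roots. \emph{STOC}, 2011.
\bibitem{RVW} T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). \emph{Journal of the ACM}, 2018.
\bibitem{Tao} T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 2006.
\bibitem{TDS} T. Tseng, L. Dhulipala, and J. Shun. Parallel batch-dynamic minimum spanning forest and the efficiency of dynamic agglomerative graph clustering. \emph{SPAA}, 2022.
\bibitem{Unr} D. Unruh. Random oracles and auxiliary input. \emph{CRYPTO}, 2007.
\bibitem{VW} E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. \emph{Combinatorica}, 2009.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Stable sketch lemma}

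\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Consider all finitely valued random variables $\sigma$ that are jointly distributed with $\pi$ and determine $V$. Choose one for which the nonnegative quantity
\[ \Phi(\sigma)=\sum_yH(\pi(y)\mid\sigma)+2H(\sigma) \]
is within 1 of its infimum.

For any $K$, the pair $(\sigma,K)$ is another candidate. Therefore
\[ -1\le\Phi(\sigma,K)-\Phi(\sigma)=2H(K\mid\sigma)-\sum_yI(\pi(y);K\mid\sigma), \]
which proves (b).

For (a), put $s=(N\log N)/64$ and $A=\sum_yH(\pi(y)\mid\sigma)$. Since $V$ is a candidate,
\[ A+2H(\sigma)\le N\log N+2s+1. \]
By subadditivity,
\[ A\ge H(\pi\mid\sigma)\ge\log N!-H(\sigma)\ge N\log N-1.5N-H(\sigma). \]
Together these give $H(\sigma)\le2s+1.5N+1$, and then $A\ge N\log N-2s-4N$.

Fix $y$ and a value of $\sigma$. At most $\sqrt N$ values $z$ have $P(y,z)>N^{-1/2}$. If their total probability is $\alpha$, the row $P(y,\cdot)$ has entropy at most $1+(1-\alpha/2)\log N$. Let $\bar\alpha$ be the mean of $\alpha$ over $\sigma$ and a uniform $y$. This is the expected fraction of $y$ counted in (a). Averaging the entropy bound gives
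\[ \log N-2s/N-4\le1+(1-\bar\alpha/2)\log N. \]
Hence $\bar\alpha\le(4s/N+10)/\log N\le1/16+1/16=1/8$.
\end{proof}

\end{document}
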